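\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Transmitter Cooperation in MIMO Multiple Access Channels Is Stable up to 0 dB per Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independently owned transmitters will signal jointly only if the resulting rate can be divided so that no group gains by leaving, that is, if the \emph{core} of their cooperation game is nonempty. Yerramalli, Jain and Mitra studied this game for the Gaussian MIMO multiple access channel with costless cooperation, in the limits of low and high SNR. This paper gives guarantees at finite SNR. If every stream of the grand coalition is received at an SNR of at most 0 dB, one explicit allocation is stable. This holds for any number of transmitters and antennas, for sum and per-antenna power constraints, and for single user decoding (SUD) and successive interference cancellation (SIC). The threshold cannot be raised under sum power constraints, nor for SIC under per-antenna constraints. The sharp threshold is about 3.35 dB when the grand coalition sends one stream, and about 5.93 dB for a single antenna receiver. At high SNR, we consider channels of full column rank with equal power per antenna. Cooperation under SUD is stable once the weakest channel mode has an SNR of at least 2. With three or more transmitters, cooperation under SIC is eventually unstable on almost every such channel, however the decoding orders are time shared. A three-user example shows that, contrary to the earlier claim, SUD can be unstable at all high SNRs when the rank condition fails.
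\end{abstract}

\section{Introduction}
Joint transmission turns separate radios into one antenna array and raises the rate delivered to a common receiver (RX). When the transmitters (TXs) have different owners, this gain alone does not keep them together. Consider several access points, run by different operators, that serve one mobile and are paid according to rate. Any group of them can leave and signal on its own. The \emph{grand coalition} (GC) of all TXs is stable only if its rate can be shared so that each group receives at least what it would earn by leaving. An operator would like to know whether such a division exists at the SNR of its network, and how to compute it.

Early studies of this question for the multiple access channel (MAC) used games in characteristic form. In \cite{La}, users bargain over rates under a threat of jamming. In \cite{Mathur}, the members of a coalition encode jointly while the outsiders jam, and examples with an empty core are reported. The cores of several information theoretic games are surveyed in \cite{Madiman}. Duality is used in \cite{Singh} to share profit among providers that pool resources, and \cite{Cao} studies payments that induce independent radios to join a coherent array.

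The closest work is that of Yerramalli, Jain and Mitra \cite{YJM}, whose \emph{partition form} model we adopt. In this model a coalition earns its Nash equilibrium (NE) rate against the other coalitions. Their low SNR results \cite[Thms.~2 and 6]{YJM} assert stability under a sum power constraint as the noise power tends to infinity. These results rest on a first order expansion, give no range of SNRs, and leave per-antenna constraints open. At high SNR, stability is asserted for single user decoding (SUD) \cite[Thm.~5]{YJM}. It is also obtained for successive interference cancellation (SIC) with time sharing, using an approximate utility \cite[Thm.~4]{YJM}, and the exact utility is left open. We know of no later work that settles these questions.

\emph{Our main result is a finite-SNR criterion for stability, stated in terms of two eigenvalues of the GC's water-filling solution, together with a stable allocation in closed form} (Theorem~\ref{thm:main}). No weaker condition on these eigenvalues suffices (Theorem~\ref{thm:converse}), except possibly for SUD with per-antenna constraints, where our converse is partial. For channels of full column rank we also obtain explicit high SNR thresholds for the exact utilities (Theorems~\ref{thm:sic} and~\ref{thm:sud}). Finally, we show that \cite[Thm.~5]{YJM} is false for multiple antenna receivers in general. Table~\ref{table} lists the results with their assumptions.

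Several ingredients are classical. Paying for resources at their dual prices is Owen's idea \cite{Owen}, and the remaining part of our allocation is an Aumann--Shapley price \cite{AS}. The dual solution under per-antenna constraints is due to Vu \cite{Vu}. We also use Jensen's trace inequality \cite{BK,HP}. Owen's argument is not enough here because a TX contributes antennas as well as power, and coherent combining yields increasing returns. The new step is to find when the value of the antennas can also be priced linearly.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Receiver & Channels & Regime & Core \\ \hline\hline
SUD, SIC & all & $\rho\le 0$ dB & Nonempty; threshold sharp$^{*}$ \\
SUD, SIC & GC sends one stream & $\rho\le 3.35$ dB & Nonempty; threshold sharp \\
SUD, SIC & one RX antenna & $\rho\le 5.93$ dB & Nonempty; threshold sharp \\ \hline
SIC, any time sharing & almost all of full column rank, $K\ge3$ & high SNR & Empty$^{\dagger}$ \\
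SUD & full column rank & weakest mode $\ge 3.01$ dB & Nonempty \\
SUD & an example with 3 TXs, 2 RX antennas & high SNR & r- and m-cores empty \\ \hline
\end{tabular}
\caption{Results for sum power (SP) and per-antenna (PP) constraints. Here $\rho$ is the SNR of the GC's strongest stream, and decibel values are rounded. $^{*}$For SUD with PP, sharpness is proved for the s-core only. $^{\dagger}$Under SP, equal power per antenna is assumed.}
\label{table}
\end{table}

Section~\ref{sec:prelim} recalls the solution concepts and Section~\ref{sec:model} sets up the channel. Section~\ref{sec:main} proves the criterion and its converse. Sections~\ref{sec:sic} and~\ref{sec:sud} treat the SIC and SUD receivers at high SNR, and Section~\ref{sec:concl} concludes.

\section{Cooperative Game Theory - Preliminaries}
\label{sec:prelim}
Let $\K=\{1,\dots,K\}$, $K\ge2$, be the set of TXs. A game in partition form assigns a transferable utility $v(S;T)$ to each coalition $S$ of each partition $T$ of $\K$. We write $v(\K)$ for the utility of the GC, and $x(S)=\sum_{k\in S}x_k$.

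\begin{mydef}
A \emph{core} is the set of allocations $x$ with $x(\K)=v(\K)$ and $x(S)\ge v(S;T_S)$ for all $S$, where $T_S$ is the partition that $S$ expects after leaving \cite{Hafalir,YJM}. The outsiders are expected to merge in the \emph{m-core} and to remain singletons in the \emph{s-core}. They are expected to maximize their total utility in the \emph{r-core}, and to form the partition worst for $S$ in the \emph{c-core}.
\end{mydef}

\begin{mydef}
The \emph{optimistic core} is the set of allocations with $x(\K)=v(\K)$ and $x(S)\ge v(S;T)$ for all $T$ and all $S\in T$.
\end{mydef}

The optimistic core is contained in the other four. Utilities will be NE rates, which may depend on the NE chosen. All our statements, positive and negative, hold for every choice of equilibria.

\begin{lemma}
\label{lem:empty}
Let $U_1,\dots,U_n$ partition $\K$, and let $v_j$ be the utility that $\K\setminus U_j$ expects in a given core. That core is empty if $\sum_j[v(\K)-v_j]<v(\K)$.
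\end{lemma}
\begin{IEEEproof}
A core allocation satisfies $x(U_j)\le v(\K)-v_j$. Sum over $j$.
\end{IEEEproof}

A single outsider can be partitioned in only one way, so we write $v(\K\setminus k)$ without naming the partition. Applied to singletons, Lemma~\ref{lem:empty} shows that all four cores are empty at once.

\section{Signal Model}
\label{sec:model}
\subsection{Coalitions and Receivers}
TX $k$ has $n_k$ antennas and a deterministic $M\times n_k$ channel matrix $G_k$. The RX observes $Y=\sum_kG_kX_k+Z$ with $Z\sim\mathcal{CN}(0,N_0I)$. A coalition $S$ encodes jointly over $H_S=[G_k]_{k\in S}$ with covariance $Q$, and we put $H=H_\K$, with columns $h_j$. Logarithms are natural and $|\cdot|$ is the determinant.

Under the \emph{sum power} (SP) constraint, $\Tr Q\le P(S)$. Here $P_k\ge0$, $P(\K)>0$ and $H\ne0$. Under the \emph{per-antenna} (PP) constraint, $Q_{jj}\le p_j$ for every antenna $j$ of $S$. Here $p_j>0$ and $h_j\ne0$, since other antennas can be deleted.

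Against interference with covariance $B$, the coalition obtains the rate
\begin{equation}
\log|N_0I+B+H_SQH_S^H|-\log|N_0I+B|.
\label{e:rate}
\end{equation}
With a SUD RX, $B$ is the received covariance of all other coalitions. A SIC RX orders the TXs and, as in \cite{YJM}, decodes each coalition at the position of its last member. Then $B$ includes only the coalitions decoded later. In both cases $v(S;T)$ is the rate of $S$ at an NE, where each coalition maximizes (\ref{e:rate}). Equilibria exist \cite{YJM}.

We allow the SIC RX to time share according to any probability distribution on the $K!$ orders. An NE is played for each order and the rates are averaged. A fixed order is a special case. Let $\pi_k$ be the probability that TX $k$ is last.

Let $C(S)$ be the maximum of (\ref{e:rate}) when $B=0$. Interference cannot increase the rate, so for both receivers
\begin{equation}
v(S;T)\le C(S),\qquad v(\K)=C(\K).
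\label{e:free}
\end{equation}

\subsection{Power Prices and the Water-Filling Matrix}
For $t\ge0$ let $\chi(t)=(1-1/t)_+$, with $\chi(0)=0$, and let $\log^+t=\log\max(t,1)$. Define
\begin{equation}
\psi(t)=\max_{q\ge0}\{\log(1+tq)-q\}=\log^+t-\chi(t).
\end{equation}
The maximum is attained at $q=\chi(t)$. Scalar functions act on Hermitian matrices through their eigenvalues.

Let $D$ collect optimal Lagrange multipliers of the GC's power constraints. Thus $D=\mu I$ under SP and $D$ is diagonal under PP. Let $D_k$ and $D_S$ be its diagonal blocks. The value of the power of TX $k$ is $\beta_k=\mu P_k$ under SP. Under PP it is $\beta_k=\sum_jD_{jj}p_j$, summed over the antennas of $k$. Put
\begin{equation}
\Lambda_k=G_kD_k^{-1}G_k^H/N_0,\qquad \Lambda_S=\sum_{k\in S}\Lambda_k,\qquad \Lambda=\Lambda_\K .
\end{equation}
The next lemma restates the known dual solution \cite{Vu} in the form we need.

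\begin{lemma}
\label{lem:dual}
The matrix $D$ is unique and positive definite, and
\begin{equation}
C(S)\le\beta(S)+\Tr\psi(\Lambda_S)
\label{e:dual}
\end{equation}
for all $S$, with equality for $S=\K$. Every optimal GC covariance $Q^*$ satisfies $HQ^*H^H/N_0=(\Lambda-I)_+$. If $N_0=1$ and $\chi(H^HH)$ meets the GC's power constraints with equality, then it is optimal and $D=I$.
\end{lemma}
\begin{IEEEproof}
Rescale so that $N_0=1$. Slater's condition holds for the GC, so optimal multipliers exist and there is no duality gap. A zero multiplier would make the Lagrangian unbounded. Hence $D\succ0$ and all power constraints are tight. The Karush--Kuhn--Tucker (KKT) conditions give $DQ^*=H^H(I+HQ^*H^H)^{-1}HQ^*$. For a fixed $Q^*$, the trace (SP) or the diagonal (PP) of this identity determines $D$.

Every feasible covariance of $S$ has $\Tr D_SQ\le\beta(S)$, so
\[
C(S)\le\beta(S)+\max_{Q\succeq0}\big\{\log|I+H_SQH_S^H|-\Tr D_SQ\big\}.
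\]
Substitute $\tilde H=H_SD_S^{-1/2}$ and $\tilde Q=D_S^{1/2}QD_S^{1/2}$. By Hadamard's inequality in an eigenbasis of $\tilde H^H\tilde H$, the maximum is attained at $\tilde Q=\chi(\tilde H^H\tilde H)$. Since $\tilde H\tilde H^H=\Lambda_S$, its value is $\Tr\psi(\Lambda_S)$ and the received covariance is $(\Lambda_S-I)_+$. By strict concavity of $\log|\cdot|$, all maximizers have this received covariance. For $S=\K$, strong duality gives equality and shows that $Q^*$ is a maximizer. The last assertion holds because the pair $(\chi(H^HH),I)$ then satisfies the KKT conditions.
\end{IEEEproof}

\begin{mydef}
The \emph{parameters} $(a,b)$ of a channel are the largest eigenvalue $a$ of $\Lambda$ and its largest eigenvalue $b$ strictly below $a$, with $b=0$ if there is none. We put $\rho=a-1$.
\end{mydef}

By Lemma~\ref{lem:dual}, $\rho>0$ is the largest eigenvalue of $HQ^*H^H/N_0$. It is the received SNR of the GC's strongest stream.

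\subsection{Channels of Full Column Rank}
\label{sec:fullrank}
The following notation is used only at high SNR. Let $\bar H$ be $H$ with column $j$ multiplied by $\sqrt{p_j}$ under PP, or by $(\min_kP_k/n_k)^{1/2}$ under SP. Suppose $\bar H$ has full column rank. After rescaling the inputs, the channel is $\bar H$, with $p_j=1$ under PP and $P_k\ge n_k$ under SP. Put
\[
\Omega=(\bar H^H\bar H)^{-1},\qquad E=N_0\Omega ,
\]
and index blocks by sets of TXs. Then $\log|I+\bar HQ\bar H^H/N_0|=\log|E+Q|-\log|E|$. Let $R=\K\setminus S$, and let the interference have transmit covariance $Q_R$. Taking Schur complements, the rate (\ref{e:rate}) becomes
\begin{equation}
\log|F+Q|-\log|F|,\qquad F=E_{SS}-E_{SR}(E_{RR}+Q_R)^{-1}E_{RS},
\label{e:schur}
\end{equation}
where $0\prec F\preceq E_{SS}$. For the GC, $F=E$.

\section{TX Cooperation Game With Either Receiver}
\label{sec:main}
The results of this section depend on the sign of
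\begin{equation}
\Delta(a,b)=(a-b)\psi'(a)-\psi(a)+\psi(b).
\end{equation}
Note that $\psi'(t)=0$ on $[0,1]$ and $\psi'(t)=(t-1)/t^2$ for $t\ge1$. So $\psi'$ is continuous, nondecreasing on $[0,2]$, and strictly decreasing on $[2,\infty)$.

\subsection{TX Cooperation - Stability}
Let $\phi(t)=\psi(t)/t$, with $\phi(0)=0$.

\begin{thm}
\label{thm:main}
Consider any channel with $\Delta(a,b)\ge0$, under SP or PP. The allocation
\begin{equation}
x_k=\beta_k+\Tr\big[\Lambda_k\,\phi(\Lambda)\big]
\label{e:alloc}
\end{equation}
satisfies $x(\K)=C(\K)$ and $x(S)\ge C(S)$ for all $S$. Hence it lies in the optimistic core for SUD, and for SIC with any time sharing.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:dual}, $x(\K)=\beta(\K)+\Tr\psi(\Lambda)=C(\K)$.

We first replace $\psi$ by a convex function. Let $f=\psi$ on $[0,b]$. On $[b,a]$, let $f$ be the chord of $\psi$, with slope $\sigma=(\psi(a)-\psi(b))/(a-b)$. The hypothesis says that $\psi'(a)\ge\sigma$. This forces $b<2$, since $\psi'$ is strictly decreasing beyond $2$. As $\psi'$ is unimodal, the set $\{t\in[b,a]:\psi'(t)\ge\sigma\}$ is an interval, and it contains $a$. Thus $\psi-f$ is first nonincreasing and then nondecreasing on $[b,a]$. It vanishes at both ends, so $\psi\le f$. In particular $\psi'(b)\le\sigma$. Since $\psi$ is convex on $[0,b]$, it follows that $f$ is convex on $[0,a]$. Moreover $f(0)=0$, and $f=\psi$ at every eigenvalue of $\Lambda$.

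Now write $\Lambda_S=\sum_i\alpha_iu_iu_i^H$ and $\Lambda=\sum_m\lambda_me_me_m^H$, with orthonormal eigenvectors and only the positive eigenvalues kept. Since $\Lambda_S\preceq\Lambda$, we have $\alpha_i\le a$, and $u_i$ lies in the range of $\Lambda$. Define $w_{im}=\alpha_i|e_m^Hu_i|^2/\lambda_m$. With $\Lambda^+$ denoting the pseudoinverse,
\[
\sum_mw_{im}\lambda_m=\alpha_i,\qquad \sum_mw_{im}=\alpha_i\,u_i^H\Lambda^+u_i\le1 .
\]
The inequality holds because $\alpha_iu_iu_i^H\preceq\Lambda$. Jensen's inequality, with the remaining weight placed at $0$, gives
\[
\psi(\alpha_i)\le f(\alpha_i)\le\sum_mw_{im}f(\lambda_m)=\alpha_i\,u_i^H\phi(\Lambda)u_i .
\]
Summing over $i$ yields $\Tr\psi(\Lambda_S)\le\Tr[\Lambda_S\phi(\Lambda)]$. By (\ref{e:dual}), $C(S)\le x(S)$, and (\ref{e:free}) completes the proof.
\end{IEEEproof}

The two terms of (\ref{e:alloc}) pay a TX for its power and for its antennas. Both come from the one convex program that the GC solves to design its input. No equilibrium has to be computed and no coalitions have to be enumerated.

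\subsection{TX Cooperation - Instability}
\begin{thm}
\label{thm:converse}
Let $a>1$ and $0\le b<a$ satisfy $\Delta(a,b)<0$. In each of the following cases there is a channel with single antenna TXs and parameters $(a,b)$ for which the stated cores are empty:
\begin{enumerate}
\item SIC under SP or PP: all four cores, for every time sharing distribution;
\item SUD under SP or PP, if $b\le1$: all four cores;
\item SUD under PP: the s-core;
\item SUD under SP: all four cores.
\end{enumerate}
In cases 1 and 2 the eigenvalue $a$ is simple, and $M=1$ if $b=0$.
\end{thm}
\begin{IEEEproof}
Let $N_0=1$ and let $J_n$ be the $n\times n$ all-ones matrix. Take $n$ single antenna TXs with
\[
H^HH=bI+(a-b)J_n/n .
\]
For $b>0$, let $H$ be the square root of this matrix. For $b=0$, let $H$ be a single row with entries $\sqrt{a/n}$. The matrix
\[
Q=\chi(H^HH)=\chi(b)I+(\chi(a)-\chi(b))J_n/n
\]
has constant diagonal $p=[\chi(a)+(n-1)\chi(b)]/n\in(0,1)$. Give every TX power $p$. By Lemma~\ref{lem:dual}, $D=I$ under both constraints. So $\Lambda=HH^H$, the parameters are $(a,b)$, and the GC obtains
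\[
c_n=\log a+(n-1)\log^+b .
\]

The coalition $\K\setminus j$ may use the principal submatrix $Q_{-j}$ of $Q$. Let $A=H_{\K\setminus j}Q_{-j}H_{\K\setminus j}^H$. The matrix $Q_{-j}$ and the coalition's Gram matrix are both combinations of $I$ and $J_{n-1}$, so
\[
r_n:=\log|I+A|=\log\Big[1+\Big(a-\frac{a-b}{n}\Big)\Big(\chi(a)-\frac{\chi(a)-\chi(b)}{n}\Big)\Big]+(n-2)\log^+b .
\]
Using $1+a\chi(a)=a$ and $\chi(a)/a=\psi'(a)$, we find that as $n\to\infty$,
\begin{equation}
\delta_n:=n(c_n-r_n)-c_n\ \to\ (a-b)\psi'(a)+\chi(a)-\chi(b)-\log a+\log^+b=\Delta(a,b)<0.
\label{e:delta}
\end{equation}
Fix $n$ so large that $\delta_n+a^2/n<0$.

Since $Q_{-j}\preceq I$, we have $h_j^HAh_j\le\|H_{\K\setminus j}^Hh_j\|^2\le a^2/n$. Against interference $qh_jh_j^H$, the best response of the coalition therefore obtains at least
\begin{equation}
r_n-\log\frac{1+q\|h_j\|^2}{1+qh_j^H(I+A)^{-1}h_j}\ \ge\ r_n-qh_j^H\big[I-(I+A)^{-1}\big]h_j\ \ge\ r_n-\frac{qa^2}{n}.
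\label{e:loss}
\end{equation}
In each case below we show that the difference $\sum_j[v(\K)-v_j]-v(\K)$ of Lemma~\ref{lem:empty} is negative.

\emph{Case 1.} TX $j$ interferes with $\K\setminus j$ only when it is last, and then $q\le p<1$. The difference is at most $\delta_n+\sum_j\pi_ja^2/n=\delta_n+a^2/n<0$.

\emph{Case 2.} Here $\chi(b)=0$, so $q\le p\le1/n$. The difference is again at most $\delta_n+a^2/n$.

\emph{Case 3.} Replace TX $j$ by a group $U_j$ of $n$ TXs, each with channel $h_j/\sqrt n$ and power $p/n$. The new Gram matrix is $H^HH\otimes J_n/n$. Applying $\chi$ to it gives $Q\otimes J_n/n$, which has diagonal $p/n$. So $D=I$, and $\Lambda$ and $c_n$ are unchanged. The coalition $\K\setminus U_j$ can still produce the received covariance $A$. As singletons, the members of $U_j$ signal independently, so their interference is $qh_jh_j^H$ with $q\le p/n$. By (\ref{e:loss}), the difference is at most $\delta_n+a^2/n$.

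\emph{Case 4.} Place $L$ copies of the $n$-TX channel on disjoint sets of RX antennas, and give these $nL$ TXs zero power. Add $L$ TXs, each with zero gain and power $np$. Lemma~\ref{lem:dual} again gives $D=I$, parameters $(a,b)$, and $v(\K)=Lc_n$. No TX acting alone causes any interference.

Let $c(s)$ be the SP capacity of one copy with total power $s$. This water-filling function is differentiable, with $c(np)=c_n$ and $c'(np)=\mu=1$. If a TX of zero power leaves, the others can spend $(n-1)p$ on the affected copy and divide the rest equally among the other copies. As $L\to\infty$, the loss is at most
\[
Lc_n-r_n-(L-1)\,c\Big(np+\frac{p}{L-1}\Big)=c_n-r_n-p+o(1).
\]
If a TX of zero gain leaves, the loss is at most $L[c(np)-c(np-np/L)]=np+o(1)$. Summing over all TXs and subtracting $Lc_n$ gives at most $L[\delta_n+o(1)]$, which is negative for large $L$.
\end{IEEEproof}

\textit{Remark:} The zeros in case 4 are only a convenience. The lower bound $v(S;T)\ge C(S)-\Tr B/N_0$ and the continuity of $C(S)$ show that the cores stay empty when the zeros are replaced by small positive numbers.

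\subsection{SNR Thresholds}
Write $u=\rho/(1+\rho)$. Let $\rho_1\approx2.163$ be the positive root of $\log(1+\rho)=u+u^2$. Let $\rho_0\approx3.922$ be the positive root of $\log(1+\rho)=2u$.

\begin{cor}
\label{cor}
For both receivers and both power constraints, the allocation (\ref{e:alloc}) lies in the optimistic core in each of the following cases:
\begin{enumerate}
\item $\rho\le1$;
\item $HQ^*H^H$ has rank one and $\rho\le\rho_1$;
\item $M=1$ and $\rho\le\rho_0$.
\end{enumerate}
The constants $\rho_1$ and $\rho_0$ cannot be increased for any receiver, power constraint or core. The same holds for the constant $1$, except possibly for the r-, m- and c-cores of SUD under PP.
\end{cor}
\begin{IEEEproof}
If $\rho\le1$, then $\psi$ is convex on $[0,a]$ and $\Delta(a,b)\ge0$. In case 2, $b\le1$, so $\Delta(a,b)\ge\Delta(a,1)=u+u^2-\log(1+\rho)$. In case 3, $b=0$ and $\Delta(a,0)=2u-\log(1+\rho)$.

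For $b\in\{0,1\}$, the function $\Delta(\cdot,b)$ vanishes at $a=1$ and has derivative $(a-b)\psi''(a)$. It increases up to $a=2$ and then decreases to $-\infty$. Thus the roots are unique, and $\Delta(a,b)\ge0$ exactly when $\rho\le\rho_b$. Theorem~\ref{thm:main} gives stability. For sharpness, apply Theorem~\ref{thm:converse} with $a=1+\rho$, taking $b=2$, $1$ and $0$ in the three cases.
\end{IEEEproof}

\emph{Discussion:} If $P$ is the total power of all TXs, then $\rho\le\|H\|^2P/N_0$. Cooperation is therefore stable whenever $N_0\ge\|H\|^2P$. This contains \cite[Thms.~2 and 6]{YJM} and settles the per-antenna case left open there.

Theorem~\ref{thm:converse} is a worst case statement, and a particular channel may remain stable beyond the thresholds. For $M=1$, however, instability above $\rho_0$ occurs in every network whose TXs are all small enough. Here $C(S)=\log(1+\rho\,g(S)q(S))$ for probability vectors $g$ and $q$. Under SP they are the shares of $\|H\|^2$ and of power. Under PP both are the shares of the amplitude $\sum_j|h_j|\sqrt{p_j}$. TX $k$ alone is received with SNR at most $\rho g_kq_k$. So for either RX, when $g_k+q_k\le1$,
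\[
v(\K)-v(\K\setminus k)\le-\log\big(1-u(g_k+q_k)\big)+\rho g_kq_k .
\]
For fixed $\rho$, the sum of these bounds tends to $2u$ as $\max_k(g_k+q_k)\to0$. If $\rho>\rho_0$, this limit is less than $v(\K)$, and Lemma~\ref{lem:empty} applies.

For example, take $20$ identical TXs, each with SNR $1/20$, and a SUD RX. Then $v(\K)=\log21>3.04$, while $\sum_k[v(\K)-v(\K\setminus k)]=20\log(441/382)<2.88$. The stability of SUD at all SNRs, suggested by simulations in \cite{YJM}, thus fails even with one RX antenna.

\section{TX Cooperation Game With SIC Receiver at High SNR}
\label{sec:sic}
We now ask whether time sharing restores stability when the exact utility is used. In the notation of Section~\ref{sec:fullrank}, let $\Omega_{-k}$ be $\Omega$ with the rows and columns of TX $k$ deleted, and put
\[
\kappa_k=\sum_{l\ne k}\log|\Omega_{ll}|-\log|\Omega_{-k}| .
\]
By Fischer's inequality \cite{HJ}, $\kappa_k\ge0$, with equality exactly when $\Omega_{-k}$ is block diagonal.

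\begin{thm}
\label{thm:sic}
Let $\bar H$ have full column rank. Assume PP, or SP with $P_k/n_k$ the same for all $k$. All four cores of the SIC game are empty if
\begin{equation}
N_0<\frac{\sum_k\pi_k\kappa_k}{(K-1)\Tr\Omega}.
\label{e:sicthr}
\end{equation}
\end{thm}
\begin{IEEEproof}
After rescaling, the GC has $\Tr Q\le\Tr I$. Since $\log|X|\le\Tr(X-I)$, we get $v(\K)\le\Tr E-\log|E|$.

The coalition $\K\setminus k$ may use $Q=I$, so by (\ref{e:schur}) it obtains at least $-\log|F|$. If $k$ is not last, the coalition sees no interference and $|F|=|E|/|E_{kk}|$. If $k$ is last, then $|F|\le|E_{-k}|$. Therefore
\begin{align*}
\sum_kv(\K\setminus k)&\ge\sum_k\Big[(1-\pi_k)\big(\log|E_{kk}|-\log|E|\big)-\pi_k\log|E_{-k}|\Big]\\
&=-(K-1)\log|E|+\sum_k\pi_k\kappa_k .
\end{align*}
The equality uses $1-\pi_l=\sum_{k\ne l}\pi_k$ and the fact that $\kappa_k$ is unchanged when $\Omega$ is scaled. Under (\ref{e:sicthr}) the last expression exceeds $(K-1)v(\K)$, and Lemma~\ref{lem:empty} applies.
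\end{IEEEproof}

\emph{Discussion:} Let $K\ge3$ and keep the assumptions of the theorem. Unless the channels of different TXs are mutually orthogonal, $\Omega$ is not block diagonal and some $\kappa_k$ is positive. Equal time sharing is then unstable at all sufficiently high SNRs. For almost every channel, all $\kappa_k$ are positive. Then no time sharing distribution is stable once $N_0<\min_k\kappa_k/((K-1)\Tr\Omega)$. For these channels, this answers the question in \cite{YJM} of whether a stabilizing distribution exists at high SNR.

The approximate result \cite[Thm.~4]{YJM} also fails to carry over to the exact utility when $M=1$. For four identical TXs and equal time sharing, $\sum_kv(\K\setminus k)-3v(\K)$ tends to $3\log(9/16)+\log10>0$ as $N_0\to0$.

\section{TX Cooperation Game With SUD Receiver at High SNR}
\label{sec:sud}
\subsection{TX Cooperation - Instability}
The proof of \cite[Thm.~5]{YJM} treats the utility of every proper coalition as bounded when $N_0\to0$. With several RX antennas, the interference may leave a dimension free, and the utility is then unbounded. The conclusion itself can fail.

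\begin{prop}
\label{prop}
Let $M=2$. Let three single antenna TXs of unit power have channels $h_1=(1,0)^T$ and $h_{2,3}=(-1/2,\pm\sqrt3/2)^T$. Under SP or PP, the r-core and the m-core of the SUD game are empty for every $N_0\le1/3$.
\end{prop}
\begin{IEEEproof}
Put $z=1/N_0\ge3$ and consider the partition $\{\{1\},\{2,3\}\}$. TX 1 uses full power at every NE. The pair has gains $1/2$ and $3/2$ along the two coordinates, so its noise-to-gain ratios are $2+2N_0$ and $2N_0/3$. Water-filling with power $2$ reaches the level $2+2N_0/3$ and uses only the second coordinate. The resulting input $X_2=-X_3$ also satisfies PP, so it is the unique best response under both constraints. The pair obtains $\log(1+3z)$ and TX 1 obtains $\log(1+z)$.

If the pair splits, each member has a signal to interference plus noise ratio of $1/(N_0+1/2)<2$. Their total is then below $\log9<\log(1+3z)$, so rational outsiders merge. By symmetry, every TX demands $\log(1+z)$ in both cores. Since $HH^H=\frac32I$, we have $v(\K)\le2\log(1+9z/4)$. But
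\[
(1+z)^3-(1+9z/4)^2=z\big(z^2-\tfrac{33}{16}z-\tfrac32\big)>0\qquad\text{for }z\ge3,
\]
so the three demands exceed $v(\K)$.
\end{IEEEproof}

\subsection{TX Cooperation - Stability}
The example has one more TX antenna than RX antennas. For channels of full column rank, stability does hold, above a threshold that is independent of the numbers of TXs and antennas. We need the following inequality.

\begin{lemma}
\label{lem:log}
Let $0\prec E\preceq qI$ be partitioned into blocks $S$ and $R$. For $t\ge0$ put $F_t=E_{SS}-E_{SR}(E_{RR}+tI)^{-1}E_{RS}$. Then $\log|F_q|\ge\Tr(\log E)_{SS}$.
\end{lemma}
\begin{IEEEproof}
We have $\log X=\int_0^\infty[(1+t)^{-1}I-(X+tI)^{-1}]\,dt$, and the $SS$ block of $(E+tI)^{-1}$ is $(F_t+tI)^{-1}$. By convexity of $X\mapsto\Tr X^{-1}$,
\begin{align*}
\log|F_q|-\Tr(\log E)_{SS}&=\int_0^\infty\Tr\big[(F_t+tI)^{-1}-(F_q+tI)^{-1}\big]dt\\
&\ge\int_0^\infty\Tr\big[(F_q-F_t)(F_q+tI)^{-2}\big]dt .
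\end{align*}
Let $(f_i,u_i)$ and $(y_j,w_j)$ be orthonormal eigenpairs of $F_q$ and $E_{RR}$. All these eigenvalues lie in $(0,q]$. The last integral equals
\[
\sum_{i,j}\frac{|u_i^HE_{SR}w_j|^2}{y_j+q}\int_0^\infty\frac{q-t}{(y_j+t)(f_i+t)^2}\,dt .
\]
The function $\omega(t)=(q+t)^3/[(y_j+t)(f_i+t)^2]$ is nonincreasing, so $(q-t)\omega(t)\ge(q-t)\omega(q)$ for all $t\ge0$. Each inner integral is therefore at least $\omega(q)\int_0^\infty(q-t)(q+t)^{-3}dt=0$.
\end{IEEEproof}

\begin{thm}
\label{thm:sud}
Under SP or PP, suppose that $\bar H^H\bar H\succeq2N_0I$, so that in particular $\bar H$ has full column rank. Then the optimistic core of the SUD game is nonempty. In the units of Section~\ref{sec:fullrank}, it contains the allocation
\begin{equation}
x_k=\beta_k+\Tr\big[DE-I-\log D-\log E\big]_{kk}.
\label{e:alloc2}
\end{equation}
\end{thm}
\begin{IEEEproof}
The hypothesis is $E\preceq I/2$, so $F\preceq I/2$ in (\ref{e:schur}) for every coalition and every interference. A coalition $S$ with $n_S$ antennas maximizes $\log|F+Q|$. By Hadamard's inequality (PP) and the arithmetic-geometric mean inequality (SP), its unique best response is the familiar full rank solution \cite{Vu}:
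\[
Q=I+\diag(F)-F\quad\text{(PP)},\qquad Q=\frac{P(S)+\Tr F}{n_S}\,I-F\quad\text{(SP)}.
\]
Both matrices are feasible, because $Q\succeq I-F\succeq I/2$.

At any NE of any partition, the outsiders of $S$ thus have $Q_R\succeq I/2$. Hence $F\succeq F_{1/2}$, and Lemma~\ref{lem:log} with $q=1/2$ gives $\log|F|\ge\Tr(\log E)_{SS}$. Next use $F\preceq E_{SS}$, the bound $\log|X|\le\Tr(D_SX-I)-\log|D_S|$, and $\Tr D_SQ\le\beta(S)$. These give
\[
\log|F+Q|\le\beta(S)+\Tr\big[DE-I-\log D\big]_{SS}.
\]
Subtracting the two bounds yields $v(S;T)\le x(S)$.

For the GC, $Q^*\succ0$, so the KKT conditions give $D=(E+Q^*)^{-1}$ and $\beta(\K)=\Tr DQ^*$. It follows that $x(\K)=\log|E+Q^*|-\log|E|=v(\K)$.
\end{IEEEproof}

\subsection{Discussion}
Up to 0 dB per stream, the choice of RX does not matter, because (\ref{e:alloc}) deters even a coalition that expects no interference. At high SNR, on the channels common to Theorems~\ref{thm:sic} and~\ref{thm:sud}, the choice decides stability. Under SUD an excluded TX keeps interfering, and the resulting loss deters the others from excluding it. Under SIC its signal is cancelled unless it is last in the order. This supports the recommendation in \cite{YJM} of the simpler RX as a means of enforcing cooperation, while Proposition~\ref{prop} shows that some condition on the channel is needed.

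\section{Conclusions}
\label{sec:concl}
Costless TX cooperation over a Gaussian MIMO MAC is stable whenever $\Delta(a,b)\ge0$, and in particular up to 0 dB per stream, for both receivers and both power constraints. Under SP, and for SIC under PP, this is the exact condition on $(a,b)$ for every channel with those parameters to be stable. On channels of full column rank with equal power per antenna, SUD is stable at high SNR, while SIC with three or more TXs is almost never stable there.

Three questions remain open. For the r-, m- and c-cores of SUD under PP, we have shown only that the best threshold valid for all channels lies between $1$ and $\rho_1$. We do not know the best constant in Theorem~\ref{thm:sud}. Finally, we have not classified the channels without full column rank that are stable at high SNR.

\begin{thebibliography}{99}
\bibitem{La} R.~J. La and V.~Anantharam, ``A game-theoretic look at the Gaussian multiaccess channel,'' in \emph{Advances in Network Information Theory}, DIMACS Series, vol.~66, 2004.
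\bibitem{Mathur} S.~Mathur, L.~Sankar, and N.~B. Mandayam, ``Coalitions in cooperative wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, no.~7, 2008.
\bibitem{Madiman} M.~Madiman, ``Cores of cooperative games in information theory,'' \emph{EURASIP J. Wireless Commun. Netw.}, article 318704, 2008.
\bibitem{Singh} C.~Singh, S.~Sarkar, A.~Aram, and A.~Kumar, ``Cooperative profit sharing in coalition-based resource allocation in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~20, no.~1, 2012.
\bibitem{Cao} Y.~Cao and M.~Wang, ``Realizing cooperation in mobile distributed MIMO: Games and incentives,'' arXiv:2612.06934, 2026.
\bibitem{YJM} S.~Yerramalli, R.~Jain, and U.~Mitra, ``Coalitional games for transmitter cooperation in MIMO multiple access channels,'' arXiv:1206.3350, 2012. Statements and theorem numbers refer to this version.
\bibitem{Owen} G.~Owen, ``On the core of linear production games,'' \emph{Math. Programming}, vol.~9, pp.~358--370, 1975.
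\bibitem{AS} R.~J. Aumann and L.~S. Shapley, \emph{Values of Non-Atomic Games}. Princeton Univ. Press, 1974.
\bibitem{Vu} M.~Vu, ``The capacity of MIMO channels with per-antenna power constraint,'' arXiv:1106.5039, 2011.
\bibitem{BK} L.~G. Brown and H.~Kosaki, ``Jensen's inequality in semi-finite von Neumann algebras,'' \emph{J. Operator Theory}, vol.~23, pp.~3--19, 1990.
\bibitem{HP} F.~Hansen and G.~K. Pedersen, ``Jensen's operator inequality,'' \emph{Bull. London Math. Soc.}, vol.~35, pp.~553--564, 2003.
\bibitem{Hafalir} I.~E. Hafalir, ``Efficiency in coalition games with externalities,'' \emph{Games Econ. Behav.}, vol.~61, pp.~242--258, 2007.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge Univ. Press, 2013.
\end{thebibliography}

\end{document}
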